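\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\pb}{\bar p}
\newcommand{\VoI}{\mathbf{VoI}_A}
\newcommand{\W}{\mathbf{W}_A}
\newcommand{\Dc}{\Delta^{\mathrm c}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Enlarged Confidence Sets and the Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a decision problem under incomplete information, fix an action that is optimal at the prior, and call $r$-confidence set the set of beliefs revealed by the actions within distance~$r$ of it. We show that the value of any information structure lies between one and two times the expected Euclidean distance from the posterior to the $r$-confidence set, integrated over~$r$. This holds for every decision problem, every prior and every finite number of states, and both constants are optimal. For an arbitrary norm, the constant~$2$ becomes the root $\kappa=3.591\ldots$ of $\kappa\ln\kappa=1+\kappa$. This constant is optimal for total variation, where the estimate extends to compact state spaces. In the earlier estimates of De Lara and Gossner, the constants depend on the decision problem, and upper and lower bounds match only in special cases. We also give necessary and sufficient conditions for the value of information to have the orders of magnitude that they consider, and for its marginal value to be null, finite or infinite.
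\end{abstract}

\section{Introduction}

An agent gains from information only if it may lead her to act differently \cite{Hir}. This principle tells us when information is worthless, but not how much it is worth otherwise. One expects the answer to involve two magnitudes: how far beliefs move, and how far actions move in response.

De Lara and Gossner \cite{DG} approach this question through the duality between payoffs and beliefs, and obtain three pairs of bounds. The first pair rests on the \emph{confidence set}, made of the beliefs at which the actions optimal at the prior are still optimal. The second concerns an \emph{undecided} agent, who has several optimal actions at the prior. The third concerns a \emph{flexible} agent, whose action set has a smooth and positively curved boundary. In the first two pairs, the ratio of the upper to the lower bound can be unbounded, even for a fixed agent. In all three, the constants depend on the decision problem.

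We give one pair of bounds that applies to all agents, and whose two sides differ by a factor of two. We place the confidence set in an increasing family of sets. The set of index~$r$ consists of the beliefs to which the agent can respond optimally by moving her action by at most~$r$. A posterior far from this set calls for a move larger than~$r$, and would still do so after a substantial perturbation. Our main result is that the expected distance from the posterior to this set, integrated over~$r$, is at most the value of information and at least half of it. The direction in which the action moves plays no role.

We then show that the constants are the best possible. The factor two is obtained with a Euclidean distance between beliefs, and no other norm does better when the number of states is large. Every norm gives a factor of at most $3.591\ldots$, and this number is optimal for total variation. As the constants are free of the number of states, the result carries over to a continuum of states.

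Finally, we return to the three cases of \cite{DG}. We characterize the agents who value information like the expected distance to the confidence set; they include all agents with finitely many choices. We also characterize those who value it linearly in the directions that break ties, and like a given power in the other directions. The estimate for flexible agents is a special case.

Sect.~\ref{sec:model} sets up the model and defines the enlarged confidence sets. Sect.~\ref{sec:main} states the main results. Sect.~\ref{sec:example} presents an example in which the factor two is approached, and Sect.~\ref{sec:marginal} deals with the marginal value of information. Earlier work is discussed in Sect.~\ref{sec:literature}. Background results and the remaining proofs are in the Appendix.

\section{Model, information and enlarged confidence sets}
\label{sec:model}

We use the model of \cite{DG}. Except in Subsect.~\ref{sub:infinite}, the set $K$ of states is finite, with $|K|\geq2$. Beliefs form the simplex $\Delta\subset\RR^K$, and the prior $\pb$ has full support. A decision problem is a nonempty compact convex set $A\subset\RR^K$ of \emph{actions}, each being a vector of payoffs indexed by states. The problem is \emph{finite} if $A$ is a polytope. The value function and the set of optimal actions at $p\in\Delta$ are
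\[
v_A(p)=\max_{b\in A}\ps{p}{b},\qquad A^\star(p)=\{b\in A\mid \ps pb=v_A(p)\}.
\]

\subsection*{Information structure}

An \emph{information structure} is a random belief $\q$ such that $\EE\q=\pb$. It is \emph{binary} if it takes at most two values. Its value is
\[
\VoI(\q)=\EE v_A(\q)-v_A(\pb).
\]
We fix a \emph{reference action} $a$ in the relative interior of $A^\star(\pb)$; any such action will do. The \emph{regret} $\varphi(p)=v_A(p)-\ps pa$ is convex and nonnegative, it vanishes at $\pb$, and
\begin{equation}\label{eq:regret}
\VoI(\q)=\EE\varphi(\q).
\end{equation}

\subsection*{Distances between beliefs and between actions}

Let $\norm\cdot$ be any norm on the space $\Sigma_0=\{s\in\RR^K\mid\sum_ks_k=0\}$ spanned by differences of beliefs, and let $d(\cdot,S)$ be the associated distance to a set~$S$. The norm is \emph{Euclidean} if it comes from an inner product. Differences of actions are measured by the dual seminorm
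\[
\norm c_*=\max\{\ps sc\mid s\in\Sigma_0,\ \norm s\leq1\},
\]
which ignores constant payoffs. For the \emph{total variation} norm $\norm s=\frac12\sum_k|s_k|$, we have $\norm c_*=\max_kc_k-\min_kc_k$. We put $R=\max_{b\in A}\norm{b-a}_*$, so that $\varphi$ is $R$-Lipschitz.

\subsection*{Enlarged confidence sets}

To handle posteriors without full support, we let the agent discard payoff, that is, choose in $\hat A=A-\RR_+^K$. This leaves the value function unchanged. The beliefs \emph{revealed} by $b\in\hat A$ form the set
\[
\Delta^\star(b)=\{p\in\Delta\mid\ps pb=v_A(p)\},
\]
which is the intersection of $\Delta$ with the normal cone of $\hat A$ at~$b$. The \emph{confidence set} of \cite{DG} is $\Dc=\bigcap_{b\in A^\star(\pb)}\Delta^\star(b)$. For $r\geq0$, we define the \emph{$r$-confidence set} by
\begin{equation}\label{eq:def}
\Delta^r=\bigcup\big\{\Delta^\star(b)\ \big|\ b\in\hat A,\ \norm{b-a}_*\leq r\big\}.
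\end{equation}

\begin{proposition}\label{pr:sets}
For every $r\geq0$,
\begin{equation}\label{eq:slope}
\Delta^r=\{p\in\Delta\mid\varphi(p)\leq\varphi(p')+r\norm{p-p'},\ \forall p'\in\Delta\}.
\end{equation}
The sets $\Delta^r$ are compact, they decrease to $\Delta^0=\Dc$ as $r\downarrow0$, and $\Delta^r=\Delta$ for $r\geq R$. For every neighborhood $U$ of $a$, the sets $\Delta^r$ with $r$ small enough depend only on $a$ and $\hat A\cap U$.
\end{proposition}

\section{On the value of information}
\label{sec:main}

Subsect.~\ref{sub:general} contains the general estimate and its optimality. Subsect.~\ref{sub:confident} and~\ref{sub:flexible} revisit the cases studied in \cite{DG}, whose results we quote with the numbering of the arXiv version. Subsect.~\ref{sub:infinite} drops the assumption that $K$ is finite.

\subsection{Arbitrary decision problems}
\label{sub:general}

The \emph{integrated distance} of an information structure $\q$ is
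\begin{equation}\label{eq:W}
\W(\q)=\EE\int_0^\infty d(\q,\Delta^r)\,dr .
\end{equation}
We denote by $\kappa=3.591\ldots$ the unique solution of $\kappa\ln\kappa=1+\kappa$.

\begin{theorem}[Bounds on the value of information for every agent]\label{th:main}
For every decision problem, every prior and every information structure $\q$,
\begin{equation}\label{eq:main}
\Gamma\,\W(\q)\ \geq\ \VoI(\q)\ \geq\ \W(\q),
\end{equation}
where $\Gamma=2$ if the norm is Euclidean and $\Gamma=\kappa$ otherwise. If $|K|=2$, then $\VoI(\q)=\W(\q)$.
\end{theorem}

None of the constants $1$, $2$ and $\kappa$ can be improved uniformly in the number of states.

\begin{theorem}[Optimality of the constants]\label{th:sharp}
For every $\varepsilon>0$ there is an integer $n_\varepsilon$ with the following property. In each case below, and for every prior, some finite decision problem and some binary information structure with $\W(\q)>0$ satisfy:
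\begin{enumerate}
\item $\VoI(\q)=\W(\q)$, for any $K$ and any norm;
\item $\VoI(\q)\geq(2-\varepsilon)\W(\q)$, for $|K|\geq n_\varepsilon$ and any norm;
\item $\VoI(\q)\geq(\kappa-\varepsilon)\W(\q)$, for $|K|\geq n_\varepsilon$ and the total variation norm.
\end{enumerate}
\end{theorem}

We do not determine the best upper constant for a fixed $|K|\geq3$.

Theorem~\ref{th:main} also yields global estimates from local data. Since $d(\q,\Delta^r)$ is nonincreasing in $r$ and vanishes for $r\geq R$, we have, for every $r_0\in\,]0,R]$,
\begin{equation}\label{eq:local}
\Gamma\,\frac R{r_0}\,\EE\int_0^{r_0}d(\q,\Delta^r)\,dr\ \geq\ \VoI(\q)\ \geq\ \EE\int_0^{r_0}d(\q,\Delta^r)\,dr .
\end{equation}
By Proposition~\ref{pr:sets}, for small $r_0$ the integral only involves the actions near~$a$. The rest of the decision problem enters through the single number~$R$. The next example shows that one has to look at these nearby actions.

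\begin{example}\label{ex:power}
Take two states, identify a belief with the probability $p$ of the second one, and let $\pb=1/4$. Consider the value functions $v_A(p)=\max(p-1/2,0)^\alpha$, for $\alpha\geq1$. They coincide around the prior, with the same optimal action and the same confidence set $[0,1/2]$. Yet splitting the prior between $0$ and $1/2+t$ has a value of order $t^\alpha$ as $t\downarrow0$. The upper bound of \cite[Theorem~3]{DG} is of order $t$, and its lower bound, for a fixed neighborhood of the confidence set, vanishes for small~$t$.
\end{example}

\subsection{Confident}
\label{sub:confident}

Let $h(r)=\max_{p\in\Delta^r}d(p,\Dc)$. By Proposition~\ref{pr:sets}, $h(r)$ decreases to $0$ as $r\downarrow0$. As $d(p,\Dc)\geq d(p,\Delta^r)\geq d(p,\Dc)-h(r)$, Theorem~\ref{th:main} gives
\[
\Gamma R\,\EE d(\q,\Dc)\ \geq\ \VoI(\q)\ \geq\ \EE\int_0^\infty\big(d(\q,\Dc)-h(r)\big)^+dr .
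\]
If $r>0$ is such that $h(r)\leq\varepsilon/2$, the last term is at least $\frac{r\varepsilon}2\PP\{d(\q,\Dc)\geq\varepsilon\}$. We thus recover \cite[Theorem~3]{DG}.

We can also tell when the expected distance to the confidence set is the true order of magnitude. We write $F\asymp G$ if $cG\leq F\leq CG$ for positive constants $c,C$ that do not depend on the argument of $F$ and~$G$.

\begin{proposition}\label{pr:linear}
We have $\VoI(\q)\asymp\EE d(\q,\Dc)$ if and only if $\Delta^r=\Dc$ for some $r>0$. In this case,
\[
R\,\EE d(\q,\Dc)\ \geq\ \VoI(\q)\ \geq\ r\,\EE d(\q,\Dc).
\]
The condition holds in every finite decision problem, at every prior.
\end{proposition}

\subsection{Undecided and flexible}
\label{sub:flexible}

The changes of belief that break no tie between optimal actions form the subspace
\[
L=\{s\in\Sigma_0\mid\ps s{b-a}=0,\ \forall b\in A^\star(\pb)\}.
\]
By \cite[Theorem~5]{DG}, the value of information lies between positive multiples of $\EE d(\q-\pb,L)$ and $\EE\norm{\q-\pb}$. This leaves open the value of moves along~$L$. It is governed by the response of actions as measured by $\norm c_L=\max\{\ps sc\mid s\in L,\ \norm s\leq1\}$.

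\begin{theorem}[Matching bounds for undecided and flexible agents]\label{th:power}
For every $\alpha>1$, the following conditions are equivalent:
\begin{enumerate}
\item $\VoI(\q)\asymp\EE\big[d(\q-\pb,L)+\norm{\q-\pb}^\alpha\big]$ over all information structures;
\item $\norm{b-a}_L\asymp\norm{p-\pb}^{\alpha-1}$ over all $p\in\pb+L$ close enough to $\pb$ and all $b\in A^\star(p)$.
\end{enumerate}
\end{theorem}

If the optimal action at the prior is unique, then $L=\Sigma_0$. With $\alpha=2$, the first condition is then the conclusion of \cite[Theorem~7]{DG}, namely $\VoI(\q)\asymp\EE\norm{\q-\pb}^2$. That theorem assumes that $A$ has a $C^2$ boundary and that $p\mapsto A^\star(p)$ is a local diffeomorphism at the prior, which implies the second condition (see~\eqref{eq:sup}). Theorem~\ref{th:power} replaces these assumptions by a necessary and sufficient condition, in which no differentiability is required.

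\subsection{Infinitely many states}
\label{sub:infinite}

Let now $K$ be a compact metric space, and let $A$ be a nonempty compact convex subset of the space $C(K)$ of continuous functions. The set $\Delta$ of Borel probability measures carries the Borel $\sigma$-field of the weak topology, and $\EE\q=\pb$ means that $\EE\ps\q c=\ps\pb c$ for all $c\in C(K)$. We use the total variation norm $\norm s=\sup_B|s(B)|$, with $\norm c_*=\max c-\min c$, and we put $\hat A=A-C(K)_+$.

\begin{theorem}\label{th:infinite}
Let $\pb\in\Delta$ and $a\in A^\star(\pb)$ be arbitrary, and define $\Delta^r$ and $\W$ by \eqref{eq:def} and~\eqref{eq:W}. Then, for every information structure $\q$,
\[
\kappa\,\W(\q)\ \geq\ \VoI(\q)\ \geq\ \W(\q).
\]
\end{theorem}

\section{A timing example}
\label{sec:example}

We describe a problem in which information is worth almost twice its integrated distance. The norm is Euclidean and $|K|=N+1$, with $N\geq2$.

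\begin{example}\label{ex:timing}
A firm chooses when to open a plant, which then runs until period~$N$. Running it in period $k$ yields an expected profit $1-\beta^kz_k$, where $\beta\in\,]0,1[$ and $z_k$ is an expected cost parameter. Opening after period $i\in\{0,\dots,N\}$ therefore yields
\[
\ell_i(z)=\sum_{k=i+1}^N(1-\beta^kz_k),
\]
and $\ell_N=0$ corresponds to never opening. At the prior, costs are $\bar z_k=2\beta^{-k}$ and the firm never opens. With a small probability, a signal brings expected costs down to $z=0$, and the firm opens at once. Otherwise, the signal raises them slightly.
\end{example}

Up to a change of scale, we regard $z$ as a system of orthonormal coordinates for beliefs. Lemma~\ref{lem:transfer} in the Appendix makes this precise.

\begin{proposition}\label{pr:timing}
With $\beta=1-1/\sqrt N$, we have $\VoI(\q)\geq(2-3/\sqrt N)\,\W(\q)$.
\end{proposition}

\begin{proof}
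After good news, the firm earns $\ell_0(0)=N$. Let $y_j=(\beta^{-1},\dots,\beta^{-j},0,\dots,0)$, with $y_0=0$. At $y_j$, the first $j$ periods yield $0$ and the others yield~$1$, so decision $j$ is optimal. The Euclidean length $|y_j|$ is at most $\beta^{-j}/\sqrt{1-\beta^2}$. The gradient of $\ell_j$ has length at most $r_j$, where $r_j=\beta^{j+1}/\sqrt{1-\beta^2}$ for $j<N$ and $r_N=0$. Now,
\[
S=\sum_{j=1}^N(r_{j-1}-r_j)|y_j|\leq\frac{N-1}{1+\beta}+\frac1{1-\beta^2}\leq\frac{N+\sqrt N}{1+\beta},
\]
so that
\begin{equation}\label{eq:ratio}
\frac{\ell_0(0)}S\geq\frac{2-1/\sqrt N}{1+1/\sqrt N}\geq2-\frac3{\sqrt N}.
\end{equation}
We conclude by Lemma~\ref{lem:transfer}, applied with an isometry from $\RR^N$ onto $\Sigma_0$.
\end{proof}

\section{The marginal value of information}
\label{sec:marginal}

Following \cite{RS,DG}, we consider a family $(\q^\theta)_{\theta>0}$ of information structures and its \emph{marginal value} $V^+=\limsup_{\theta\to0}\VoI(\q^\theta)/\theta$. Sufficient conditions for $V^+=0$ are given in \cite{RS,CS,DLG} and in \cite[Subsect.~5.1]{DG}. The conditions below are also necessary.

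\begin{proposition}\label{pr:marginal}
\leavevmode
\begin{enumerate}
\item In every decision problem, $V^+$ is null, positive and finite, or infinite exactly when the same is true of $\limsup_{\theta\to0}\W(\q^\theta)/\theta$.
\item In a finite decision problem, $V^+=0$ if and only if $\EE d(\q^\theta,\Dc)=o(\theta)$.
\item If $\EE\norm{\q^\theta-\pb}=O(\theta)$, then $V^+=0$ if and only if $\EE d(\q^\theta,\Delta^r)=o(\theta)$ for every $r>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two items follow from Theorem~\ref{th:main} and Proposition~\ref{pr:linear}. For the third, since the sets $\Delta^r$ increase with $r$ and contain $\pb$, we have
\[
r\,\EE d(\q^\theta,\Delta^r)\leq\W(\q^\theta)\leq r\,\EE\norm{\q^\theta-\pb}+R\,\EE d(\q^\theta,\Delta^r).
\]
We divide by $\theta$ and let $\theta\to0$. The left inequality gives necessity. The right one gives sufficiency when we then let $r\to0$.
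\end{proof}

The assumption of the third item covers the observation of a Poisson process during a time~$\theta$, as in \cite[Subsect.~5.2]{DG}.

\section{Related literature}
\label{sec:literature}

The closest work is \cite{DG}, from which we take the model, the confidence set, the identity~\eqref{eq:regret} and the choice of a reference action in the relative interior of the optimal face. Later papers mostly pursue other questions. Whitmeyer \cite{W1} and De Lara \cite{DL1,DL2} characterize when one agent values information more than another. Whitmeyer \cite{W2} finds a way of measuring information under which its value is concave, and \cite{SMA} studies when two sources are substitutes. We know of no earlier estimate by distances between beliefs that is two-sided for all decision problems.

In variational terms, $\Delta^r$ is a sublevel set of the slope of the regret. The inequality $\varphi(p)\geq r\,d(p,\Delta^r)$, for a single $r$, is a form of the Br{\o}ndsted--Rockafellar and Ekeland principles \cite{BR,Eke}. Our lower bound is obtained by iteration. It is in substance Zhong's extension of Ekeland's principle \cite{Zhong}, and we claim no novelty for that step. Related lower bounds on the Fenchel--Young gap appear in \cite{Car,BSW,Yang}. Our contribution is the reverse inequality, with its optimal constants.

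The slope is known to determine a convex function that is bounded below, up to a constant \cite{PSV}. Daniilidis and Drusvyatskiy \cite{DD} bound the difference of two convex functions in terms of the difference of their slopes, with either a square root or a constant that depends on the dimension. Theorem~\ref{th:main} instead estimates one function, within an absolute factor, by an explicit formula.

Two tools in our proofs are borrowed. The formula for the derivative of the Moreau envelope in its parameter is classical \cite[Sect.~3.1]{AGS}. The randomly shifted geometric grid comes from the linear search problem, where $1+\kappa$ is the optimal ratio \cite{BN}. Finally, the pointwise statements behind Proposition~\ref{pr:linear} and Theorem~\ref{th:power} are variants of known relations between growth and subgradients \cite{BF,AC,AG}. What we add there is the passage, in both directions, between these statements and estimates over all information structures.

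\appendix
\section{Appendix}

\subsection{Background on convex and variational analysis}

Besides separation and the sum rule for subdifferentials \cite[Theorem~23.8]{Roc}, we use four classical results.

\paragraph{Directional derivatives \cite[Sect.~23]{Roc}.}
If $p$ has full support and $s\in\Sigma_0$, the derivative of $\varphi$ at $p$ in the direction $s$ is $\max_{b\in A^\star(p)}\ps s{b-a}$.

\paragraph{Ekeland's principle \cite{Eke}.}
Let $f$ be continuous and bounded below on a complete metric space $(X,d)$. For all $x\in X$ and $r>0$, there is $y\in X$ such that $f(y)+r\,d(x,y)\leq f(x)$, and $f(y)\leq f(y')+r\,d(y,y')$ for all $y'\in X$.

\paragraph{Minimax theorem \cite{Sion}.}
Let $B$ and $Y$ be convex subsets of normed spaces, with $B$ compact. If $G\colon B\times Y\to\RR$ is concave and continuous in the first variable, and convex and continuous in the second, then $\max_B\inf_YG=\inf_Y\max_BG$.

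\paragraph{Dvoretzky's theorem \cite{Dvo}.}
For all $N$ and $\gamma>1$, there is $n$ such that, for every normed space of dimension at least $n$, some linear map $J$ from the Euclidean space $(\RR^N,|\cdot|)$ into it satisfies $|z|\leq\norm{Jz}\leq\gamma|z|$ for all~$z$.

\subsection{Estimating a function from the sublevel sets of its slope}

In this subsection, $(X,d)$ is a complete metric space, and $f\colon X\to\RR_+$ is an $R$-Lipschitz function that vanishes at some point $x^\star$. We fix $x\in X$ and put
\[
X_r=\{y\in X\mid f(y)\leq f(y')+r\,d(y,y'),\ \forall y'\in X\},\qquad\delta(r)=d(x,X_r).
\]
The sets $X_r$ are closed, contain $x^\star$, increase with $r$, and equal $X$ for $r\geq R$. Hence $\delta$ is bounded, nonincreasing, and null on $[R,\infty[$.

\begin{lemma}\label{lem:metric}
We have $\int_0^\infty\delta(r)\,dr\leq f(x)\leq\kappa\int_0^\infty\delta(r)\,dr$.
\end{lemma}

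\begin{proof}
First, let $r_1>\dots>r_m>r_{m+1}=0$ and $x_0=x$. Ekeland's principle gives successively points $x_i\in X_{r_i}$ with $f(x_i)+r_i\,d(x_{i-1},x_i)\leq f(x_{i-1})$. Summing these inequalities, we get
\[
f(x)\geq\sum_{i=1}^mr_i\,d(x_{i-1},x_i)=\sum_{i=1}^m(r_i-r_{i+1})\sum_{j\leq i}d(x_{j-1},x_j)\geq\sum_{i=1}^m(r_i-r_{i+1})\,\delta(r_i).
\]
The last expression is a Riemann sum of $\delta$, and the lower bound follows.

Second, fix $\varepsilon>0$ and $t\in[0,1]$, and put $r_j=\kappa^{t-j}$ for $j\in\mathbb Z$. As $X_{r_j}$ is closed, we can choose $y_j\in X_{r_j}$ with $d(x,y_j)\leq(1+\varepsilon)\delta(r_j)$. We have $y_j=x$ whenever $r_j\geq R$. The sequence $(y_j)$ is bounded, so $f(y_j)\leq r_j\,d(y_j,x^\star)\to0$ as $j\to+\infty$. Moreover,
\[
f(y_j)-f(y_{j+1})\leq r_j\,d(y_j,y_{j+1})\leq(1+\varepsilon)\,r_j\big(\delta(r_j)+\delta(r_{j+1})\big).
\]
We sum over $j$, use $r_j=\kappa r_{j+1}$, and let $\varepsilon\to0$. This gives
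\[
f(x)\leq(1+\kappa)\sum_{j\in\mathbb Z}\kappa^{t-j}\delta(\kappa^{t-j}).
\]
The integral of the right-hand side over $t\in[0,1]$ is $\frac{1+\kappa}{\ln\kappa}\int_0^\infty\delta(r)\,dr$, and $\frac{1+\kappa}{\ln\kappa}=\kappa$.
\end{proof}

\begin{lemma}\label{lem:euclid}
Suppose that $X$ is a compact convex subset of a Euclidean space and that $f$ is convex. Then $f(x)\leq2\int_0^\infty\delta(r)\,dr$. If $X$ is a segment, then $f(x)=\int_0^\infty\delta(r)\,dr$.
\end{lemma}

\begin{proof}
We denote the inner product by a dot. For $u>0$, let $y_u$ minimize $f(y)+\frac u2\norm{y-x}^2$ over $X$. Let $m(u)$ be the minimum and let $\rho(u)=\norm{y_u-x}$. As a minimum of affine functions of $u$, the function $m$ is concave, and $\rho(u)^2/2$ is a supergradient at~$u$. We also have
\[
0\leq m(u)\leq\frac u2\norm{x^\star-x}^2,\qquad f(x)-\frac{R^2}{2u}\leq m(u)\leq f(x).
\]
Thus $m$ goes from $0$ to $f(x)$ on $]0,\infty[$, and
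\begin{equation}\label{eq:moreau}
f(x)=\frac12\int_0^\infty\rho(u)^2\,du .
\end{equation}

Let $y\in X_r$. The optimality condition for $y_u$ and the definition of $X_r$ give
\[
u\,(x-y_u)\cdot(y-y_u)\leq f(y)-f(y_u)\leq r\norm{y-y_u}.
\]
Expanding the square, we deduce that
\[
\norm{x-y}^2\geq\rho(u)^2-\frac{2r}u\norm{y-y_u}+\norm{y-y_u}^2\geq\rho(u)^2-\frac{r^2}{u^2}.
\]
With $r=ut$, this reads $\delta(ut)^2\geq\rho(u)^2-t^2$. Hence $t<\delta(ut)$ whenever $0<t<\rho(u)/\sqrt2$. We now compute the area under the graph of $\delta$ with the change of variables $(t,r)=(t,ut)$, whose Jacobian is~$t$:
\[
\int_0^\infty\delta(r)\,dr=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{t<\delta(ut)\}}\,t\,dt\,du\geq\int_0^\infty\frac{\rho(u)^2}4\,du .
\]
By~\eqref{eq:moreau}, the last term is $f(x)/2$.

Suppose finally that $X$ is a segment. If $f(x)=0$, then $\delta=0$. Otherwise, parameterize $X$ by length so that $x=0$ and the nearest zero of $f$ is $T>0$. By convexity, a point $t<T$ belongs to $X_r$ if and only if $-f'_+(t)\leq r$, where the right derivative $f'_+$ is nondecreasing. So $\delta(r)$ is the length of $\{t\in[0,T[\ \mid-f'_+(t)>r\}$, and $\int_0^\infty\delta(r)\,dr=-\int_0^Tf'_+(t)\,dt=f(x)$.
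\end{proof}

\subsection{Proofs of the results in Sect.~\ref{sec:model} and~\ref{sec:main}}

\subsubsection{Arbitrary decision problems}

\begin{proof}[Proof of Proposition~\ref{pr:sets}]
If $b\in\hat A$ and $p\in\Delta^\star(b)$, then
\begin{equation}\label{eq:subgradient}
\varphi(p')\geq\varphi(p)+\ps{p'-p}{b-a},\qquad\forall p'\in\Delta .
\end{equation}
This gives the inclusion $\subset$ in~\eqref{eq:slope}. Conversely, suppose that $p$ minimizes $\varphi+r\norm{\cdot-p}$ on~$\Delta$. By the sum rule, there is $c\in\RR^K$ with $\norm c_*\leq r$ and $\varphi(p')\geq\varphi(p)+\ps{p'-p}c$ for all $p'\in\Delta$. Adding a constant to $c$, we may assume that $\ps pc=\varphi(p)$. Then $b=a+c$ satisfies $\ps{p'}b\leq v_A(p')$ on $\Delta$, with equality at~$p$. A linear form that strictly separates $b$ from the closed convex set $\hat A$ would be nonnegative, hence a multiple of a belief, which is impossible. So $b\in\hat A$ and $p\in\Delta^r$.

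Compactness and the equality $\bigcap_{r>0}\Delta^r=\Delta^0=\{\varphi=0\}=\Delta^\star(a)$ follow from~\eqref{eq:slope}, as does $\Delta^r=\Delta$ for $r\geq R$. Any $b\in A^\star(\pb)$ has positive weight in some convex combination of elements of $A^\star(\pb)$ equal to~$a$, since $a$ is in the relative interior. Therefore $b$ is optimal wherever $a$ is, and $\Delta^\star(a)=\Dc$.

Finally, if $b\in\hat A$ and $p\in\Delta^\star(b)$, then $\ps p{b-a}\geq0\geq\ps\pb{b-a}$. So $b-a$ has zero expectation under some belief. Comparing this belief with the vertices of $\Delta$, we get
\begin{equation}\label{eq:sup}
\max_k|b_k-a_k|\leq\operatorname{diam}(\Delta)\,\norm{b-a}_* .
\end{equation}
For small $r$, the actions that contribute to~\eqref{eq:def} thus lie in the interior of $U$, where the normal cones of $\hat A$ are determined by $\hat A\cap U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
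Take $X=\Delta$, $f=\varphi$ and $x^\star=\pb$. By~\eqref{eq:slope}, $X_r=\Delta^r$. We apply Lemmas~\ref{lem:metric} and~\ref{lem:euclid} at $x=\q$, take expectations, and use~\eqref{eq:regret}.
\end{proof}

\subsubsection{Optimality of the constants}

The following lemma turns a family of affine functions into a decision problem.

\begin{lemma}\label{lem:transfer}
Let $(E,|\cdot|)$ be a finite-dimensional normed space, and let $J\colon E\to\Sigma_0$ be linear with $|z|\leq\norm{Jz}\leq\gamma|z|$. Let $\ell_0,\dots,\ell_N$ be affine functions on $E$ with $\ell_N=0$ and $\ell_0(0)>0$, and put $F=\max_i\ell_i$. Suppose that:
\begin{itemize}
\item the linear part of $\ell_i$ has norm at most $r_i$, where $r_0\geq\dots\geq r_N=0$;
\item there are points $y_0=0,y_1,\dots,y_N$ such that $\ell_j(y_j)=F(y_j)$ for all $j$;
\item there is a point $\bar z$ such that $\ell_i(\bar z)<0$ for all $i<N$.
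\end{itemize}
Put $S=\sum_{j=1}^N(r_{j-1}-r_j)|y_j|$. Then, for every prior, some finite decision problem and some binary information structure satisfy $\W(\q)>0$ and $\gamma S\,\VoI(\q)\geq\ell_0(0)\,\W(\q)$.
\end{lemma}

\begin{proof}
Choose $t>0$ so small that $F(z')=0$ at $z'=(1+t)\bar z$. Then choose $\eta>0$ so small that the map $P(z)=\pb+\eta J(z-\bar z)$ sends $z'$ and all the $y_j$ into~$\Delta$. By the Hahn--Banach theorem, and after adding suitable constants, there are $b_i\in\RR^K$, with $b_N=0$, such that
\[
\norm{b_i}_*\leq r_i,\qquad\ps{P(z)}{b_i}=\eta\,\ell_i(z),\quad\forall z\in E.
\]
Let $A$ be the convex hull of the $b_i$. The only optimal action at $\pb=P(\bar z)$ is $a=0$. As $b_j$ is optimal at $P(y_j)$, we have $P(y_j)\in\Delta^r$ for $r\geq r_j$. Therefore
\[
\int_0^\infty d\big(P(0),\Delta^r\big)\,dr\leq\eta\gamma S .
\]
Let $\q$ equal $P(0)$ with probability $\pi=t/(1+t)$, and $P(z')$ otherwise. Then $\EE\q=\pb$ and $P(z')\in\Delta^0$. Hence $\VoI(\q)=\pi\eta\,\ell_0(0)>0$ and $\W(\q)\leq\pi\eta\gamma S$. Theorem~\ref{th:main} shows that $\W(\q)>0$.
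\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
1. Choose $s\in\Sigma_0$ and $b\in\RR^K$ with $\norm s=\norm b_*=\ps sb=1$. Let $\eta>0$ be so small that all the points of $\pb+\Sigma_0$ within $3\eta$ of $\pb$ are beliefs with full support. Add a constant to $b$ so that $\ps\pb b=-\eta$, and let $A$ be the segment $[0,b]$. Then $a=0$ and $\varphi(p)=\ps pb^+$. Let $\q=\pb\pm2\eta s$ with equal probabilities, so that $\VoI(\q)=\eta/2$. At any belief at distance less than $\eta$ from $\pb+2\eta s$, the regret decreases at rate~$1$ in the direction~$-s$. By~\eqref{eq:slope}, $d(\pb+2\eta s,\Delta^r)\geq\eta$ for $r<1$. Thus $\W(\q)\geq\eta/2$, and equality holds by Theorem~\ref{th:main}.

2. Take the functions and points of Example~\ref{ex:timing} and Proposition~\ref{pr:timing}. Choose $N$ and $\gamma>1$ with $(2-3/\sqrt N)/\gamma\geq2-\varepsilon$. When $|K|$ is large enough, Dvoretzky's theorem provides the map $J$ of Lemma~\ref{lem:transfer} for every norm. We conclude with~\eqref{eq:ratio}.

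3. Let $E=\RR^{N+1}$, with basis $e_0,\dots,e_N$ and norm $|z|=\sum_j|z_j|$, where $N\geq2$. If $|K|\geq2N+2$, the map $Jz=(z,-z,0,\dots,0)$ is an isometry into $\Sigma_0$ for total variation. Fix $\mu>0$. For $0\leq i<N$, put $r_i=\exp(-\mu i)$ and
\[
\ell_i(z)=\kappa\mu(N-1-i)+r_i\Big(z_i-\sum_{j\neq i}z_j\Big),
\]
whose linear part has norm $r_i$. Put also $\ell_N=0$, $r_N=0$, and
\[
y_0=0,\qquad y_j=e_j/r_j\quad(0<j<N),\qquad y_N=\bar z=\kappa\,e_N/r_{N-1}.
\]
Clearly $\ell_0(0)=F(0)$. For $0<j<N$, we have $\ell_j(y_j)>0$ and, for $i<N$ with $i\neq j$,
\[
\ell_j(y_j)-\ell_i(y_j)=1+\exp(\tau)-\kappa\tau,\qquad\text{where }\tau=\mu(j-i).
\]
This is nonnegative, because its minimum over $\tau\in\RR$ is $1+\kappa-\kappa\ln\kappa=0$. For $i<N$, we have $\ell_i(\bar z)=\kappa(\tau-\exp(\tau))<0$, where now $\tau=\mu(N-1-i)$. So Lemma~\ref{lem:transfer} applies with $\gamma=1$ and
\[
\frac{\ell_0(0)}S=\frac{\kappa\mu(N-1)}{(N-1)(\exp(\mu)-1)+\kappa}.
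\]
This ratio exceeds $\kappa-\varepsilon$ if we first take $\mu$ small and then $N$ large.
\end{proof}

\subsubsection{Confident}

As $a$ is in the relative interior of the compact set $A^\star(\pb)$, there is $\lambda>0$ such that $a-A^\star(\pb)\subset\lambda(A^\star(\pb)-a)$. The function $\sigma(s)=\max_{b\in A^\star(\pb)}\ps s{b-a}$ therefore satisfies
\begin{equation}\label{eq:sigma}
0\leq\sigma(-s)\leq\lambda\,\sigma(s),\quad\forall s\in\Sigma_0,\qquad\text{and}\qquad\sigma(p-\pb)\leq\varphi(p),\quad\forall p\in\Delta .
\end{equation}

\begin{lemma}\label{lem:pointwise}
Let $\psi\colon\Delta\to\RR_+$. If $\VoI(\q)\geq\EE\psi(\q)$ for every binary information structure, then $\psi\leq(1+\lambda)\varphi$.
\end{lemma}

\begin{proof}
Let $p\in\Delta$. For small $t>0$, let $\q$ equal $p$ with probability $t/(1+t)$, and $\pb+t(\pb-p)$ otherwise. The assumption and~\eqref{eq:regret} give $\psi(p)\leq\varphi(p)+\varphi\big(\pb+t(\pb-p)\big)/t$. As $t\to0$, the last term tends to $\sigma(\pb-p)$, which is at most $\lambda\varphi(p)$ by~\eqref{eq:sigma}.
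\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:linear}]
The upper bound holds because $\varphi$ is $R$-Lipschitz and vanishes on $\Dc$. If $\Delta^r=\Dc$, the lower bound follows from Theorem~\ref{th:main}. Conversely, if $\VoI(\q)\asymp\EE d(\q,\Dc)$, Lemma~\ref{lem:pointwise} gives $\varphi\geq c\,d(\cdot,\Dc)$ for some $c>0$. By~\eqref{eq:slope}, $\varphi\leq r\,d(\cdot,\Dc)$ on $\Delta^r$. Hence $\Delta^r=\Dc$ for $r<c$.

If the problem is finite, $\hat A$ is a polyhedron. The constraints that are slack at $a$ remain slack nearby, so $\Delta^\star(b)\subset\Delta^\star(a)$ for all $b\in\hat A$ close to~$a$. By~\eqref{eq:sup}, $\Delta^r=\Dc$ for small~$r$.
\end{proof}

\subsubsection{Undecided and flexible}

\begin{proof}[Proof of Theorem~\ref{th:power}]
We show that both items are equivalent to
\begin{equation}\label{eq:growth}
\varphi(p)\asymp\norm{p-\pb}^\alpha\quad\text{for }p\in\pb+L\text{ close enough to }\pb .
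\end{equation}

\emph{Item 1 implies \eqref{eq:growth}.} The lower bound comes from Lemma~\ref{lem:pointwise}. For the upper bound, take $\q$ equal to $p$ or $2\pb-p$ with equal probabilities, and note that $\varphi(p)\leq2\VoI(\q)$.

\emph{\eqref{eq:growth} implies Item 1.} The function $\sigma$ is sublinear and invariant under translations by~$L$. By~\eqref{eq:sigma}, it is positive on $\Sigma_0\setminus L$. So there is $c>0$ such that, as in \cite[Theorem~5]{DG},
\begin{equation}\label{eq:ties}
\varphi(\pb+s)\geq\sigma(s)\geq c\,d(s,L)\qquad\text{whenever }\pb+s\in\Delta.
\end{equation}
Let $s\in\Sigma_0$ be small and let $s'$ be a nearest point of $L$. Then $\norm{s'}\leq2\norm s$ and
\[
|\varphi(\pb+s)-\varphi(\pb+s')|\leq R\,d(s,L).
\]
With~\eqref{eq:growth}, this bounds $\varphi(\pb+s)$ above by a multiple of $d(s,L)+\norm s^\alpha$. With \eqref{eq:growth} and~\eqref{eq:ties}, it also bounds $\norm{s'}^\alpha$ and $d(s,L)$ above by multiples of $\varphi(\pb+s)$. Since $\norm s^\alpha\leq2^\alpha(\norm{s'}^\alpha+d(s,L))$ for $\norm s\leq1$, we obtain
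\[
\varphi(\pb+s)\asymp d(s,L)+\norm s^\alpha
\]
for small $s$. Outside a neighborhood of $\pb$ in $\Delta$, both sides are bounded and bounded away from zero, because $\varphi$ is nondecreasing along rays from~$\pb$. The equivalence thus holds on all of $\Delta$, and we take expectations.

\emph{\eqref{eq:growth} implies Item 2.} At $p=\pb$, both sides of Item~2 vanish. Let $p\in\pb+L$ with $t=\norm{p-\pb}>0$ small, and let $b\in A^\star(p)$. We apply~\eqref{eq:subgradient} with $p'=\pb$, and then with $p'=p+s$ for $s\in L$, $\norm s\leq t$. This gives
\begin{equation}\label{eq:sandwich}
\varphi(p)\leq t\,\norm{b-a}_L\leq\max\{\varphi(p')\mid p'\in\pb+L,\ \norm{p'-\pb}\leq2t\}.
\end{equation}
By~\eqref{eq:growth}, both extreme terms are of order $t^\alpha$.

\emph{Item 2 implies \eqref{eq:growth}.} The upper bound follows from the first inequality in~\eqref{eq:sandwich}, which holds without assumption. For the lower bound, we use Lemma~\ref{lem:metric} with $X=\Delta\cap(\pb+L)$, $f=\varphi|_X$ and $x=p$, where $t=\norm{p-\pb}>0$ is small. Suppose that $y\in X_r$ and $\norm{y-p}<t/2$. Then $y$ has full support, and taking directional derivatives gives
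\[
\max_{b\in A^\star(y)}\ps s{b-a}\geq-r,\qquad\forall s\in L,\ \norm s\leq1 .
\]
By the minimax theorem, some $b\in A^\star(y)$ satisfies $\norm{b-a}_L\leq r$. As $t/2\leq\norm{y-\pb}\leq3t/2$, Item~2 gives $r\geq c(t/2)^{\alpha-1}$, where $c>0$ is its lower constant. Thus $\delta(r)\geq t/2$ for all $r<c(t/2)^{\alpha-1}$, and Lemma~\ref{lem:metric} yields $\varphi(p)\geq c(t/2)^\alpha$.
\end{proof}

\subsubsection{Infinitely many states}

\begin{proof}[Proof of Theorem~\ref{th:infinite}]
The space $X=\Delta$ is complete for total variation. The regret $f=\varphi$ is nonnegative, $R$-Lipschitz and null at $\pb$, and~\eqref{eq:regret} holds. By Lemma~\ref{lem:metric}, it suffices to prove that $X_r=\Delta^r$ and that the integral in~\eqref{eq:W} is measurable.

The inclusion $\Delta^r\subset X_r$ follows from~\eqref{eq:subgradient} as before. Let $p\in X_r$. The minimax theorem, applied to $G(b,p')=\ps{p'}{b-a}+r\norm{p-p'}$ on $A\times\Delta$, gives $b\in A$ such that $G(b,p')\geq\varphi(p)$ for all $p'\in\Delta$. Taking $p'=p$ shows that $b\in A^\star(p)$. Therefore
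\[
\ps{p-p'}{b-a}\leq r\norm{p-p'},\qquad\forall p'\in\Delta .
\]
Let $m=\min(b-a)$ and $B=\{b-a>m+r\}$. Let $p'$ be obtained from $p$ by moving all the mass of $B$ to a minimizer of $b-a$. The last inequality becomes $\int_B(b-a-m)\,dp\leq r\,p(B)$, so that $p(B)=0$. Consequently, the truncated action
\[
T_r(b)=\min\{b,\ a+\min(b-a)+r\}\in\hat A
\]
satisfies $\ps p{T_r(b)}=v_A(p)$ and $\norm{T_r(b)-a}_*\leq r$. Hence $p\in\Delta^r$.

This argument also shows that $\Delta^r$ is the projection on $\Delta$ of the set $\{(p,b)\in\Delta\times A\mid\ps p{T_r(b)}=v_A(p)\}$. This set is compact when $\Delta$ carries the weak topology, so $\Delta^r$ is weakly compact. As total variation is weakly lower semicontinuous, so is $d(\cdot,\Delta^r)$. By monotonicity in $r$, the function $\int_0^Rd(\cdot,\Delta^r)\,dr$ is a pointwise limit of Riemann sums, and is therefore measurable.
\end{proof}

\end{document}
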